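# Optimal mode estimation under arbitrary transport perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the global mode of a density when an adversary may displace every observation, subject to an optimal transport budget. For every translation-invariant cost and every peak whose level sets satisfy a doubling condition, we determine the optimal error up to constants. One estimator, built from ∞-Wasserstein robustified kernel density estimators, attains it without knowing the cost, the budget or the confidence level. For quadratic peaks in $\mathbb R^d$ and $p$-Wasserstein perturbations of size $\rho$, the minimax error at confidence $1-\delta$ is of order $(\log(1/\delta)/n)^{1/(d+4)}+\rho^{1/(3+d/p)}$. When $p=\infty$ and the second term dominates, we also find the exact minimax constant for the coordinatewise error in every dimension.

**Keywords:** Mode estimation, DRO, optimal transport, minimax rates

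## 1. Introduction

Wasserstein distributionally robust optimization (DRO) is meant to protect a procedure against small displacements of the data. Fonseca, Avella Medina and Junca (2024) applied it to mode estimation by maximizing a kernel density estimator (KDE) over an ∞-Wasserstein ball. They assume that

$$\check C|x-x^*|^2\le f(x^*)-f(x)\le \hat C|x-x^*|^2 \tag{1}$$

on an upper level set of the density $f$ that contains a ball around the mode $x^*$. Their main result (their Theorem 6) bounds the error by a multiple of $(\log(n)\log(2/\delta)/n)^{1/(d+4)}$ with probability $1-2\delta$. It applies to an unperturbed sample, and so does not say how much displacement a mode estimator can withstand.

In this paper we answer that question. Suppose that the empirical distribution is moved by at most $\rho$ in $p$-Wasserstein distance. Under (1), our estimator has error of order

$$\Big(\frac{\log(1/\delta)}{n}\Big)^{\frac1{d+4}}+\rho^{\frac{1}{3+d/p}} \tag{2}$$

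with probability $1-\delta$. It does not use $\rho$, $p$ or $\delta$, and the order cannot be improved. Thus the bound of Fonseca et al. holds without the factor $\log n$, and it survives adversarial perturbations up to size $(\log(1/\delta)/n)^{(3+d/p)/(d+4)}$.

Formula (2) is one case of a general result. We allow any Borel cost of displacement, with no convexity, symmetry or monotonicity. We also replace (1) by a doubling condition, which covers cusps, flat peaks, anisotropic peaks with unknown axes, and all log-concave densities with a unique mode. Theorem 5 shows that the mode can be located up to the size of the level set at an explicit critical depth. Theorem 6 gives a matching lower bound for each such density, each cost and each norm. Finally, Theorem 9 returns to quadratic peaks and $p=\infty$ and identifies the exact constant in front of $\rho^{1/3}$.

### 1.1. Related literature

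**Distributionally robust optimization.** Duality for transport-based DRO was developed by Blanchet and Murthy (2019) and Gao et al. (2022), among others. Estimation from data that have been perturbed in Wasserstein distance, and possibly also contain outliers, is studied by Nietert et al. (2024) and Pittas and Pensia (2024) for means and distributions.

The closest work on this side is Chao and Dobriban (2023). They find the minimax rate for estimating an $s$-Hölder density at a fixed point under independent $p$-Wasserstein contamination. Their optimal bandwidth, $n^{-1/(2s+d)}\vee\rho^{1/(s+1+d/p)}$, shows the same exponents as (2) when $s=2$. It is tuned to $s$, $p$ and $\rho$, and they do not consider the mode.

**Mode estimation.** KDE-based estimators go back to Parzen (1962) and Chernoff (1964), and minimax lower bounds to Tsybakov (1990) and Donoho and Liu (1991). Finite sample bounds appear in Dasgupta and Kpotufe (2014) and, recently, in Sinha and Tosh (2026).

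For clean data and isotropic peaks of order $\beta$, Arias-Castro et al. (2022) obtain the rate $n^{-1/(d+2\beta)}$ adaptively by refining a histogram. The absence of $\log n$ in (2) at $\rho=0$ is therefore already known. Pacchiano et al. (2020) give an upper bound, with logarithmic factors, when an adversary inserts a limited number of points. We know of no earlier minimax result for the mode when all observations can be moved.

Our estimator borrows the coarse-to-fine search of Robertson and Cryer (1974), Sager (1979) and Arias-Castro et al. (2022), and its stopping rule is in the spirit of Lepski (1990). It updates the kernel shape with a barycentric spanner (Awerbuch and Kleinberg, 2008). Our lower bound for general costs uses the queueing recursion of Lindley (1952), in the form given by Loynes (1962). The exact constant follows the optimal recovery approach (Donoho, 1994), together with the interpolation of densities of Dacorogna and Moser (1990).

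**Notation:** We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for closed balls, $B=B_1(0)$, and $v_d=\operatorname{vol}(B)$. The clean sample $X_1,\dots,X_n$, $n\ge2$, is i.i.d. with law $\mathbb P$, density $f$ and empirical distribution $\mathbb P_n$. Throughout, $0<\delta\le1/8$ and $\ell=\log(1/\delta)$. Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and on the number $K$ in Assumption 4.1, and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

## 2. Preliminaries on transport perturbations

A *cost* is a Borel function $c:\mathbb R^d\to[0,\infty]$ with $c(0)=0$. The size of the budget is absorbed into $c$.

**Definition 1 (Perturbation)** *The observations $Y_1,\dots,Y_n$ are a $c$-perturbation of the sample in either of the following cases.*

* *Joint model: $\frac1n\sum_i c(Y_i-X_i)\le1$ almost surely. The $Y_i$ may depend arbitrarily on the whole sample.*
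* *Independent model: the pairs $(X_i,Y_i)$ are i.i.d. and $\mathbb E\,c(Y_1-X_1)\le1$.*

Only the $Y_i$ are observed. Our upper bounds hold in both models, and our lower bounds hold in each model separately.

The cost $(|z|/\rho)^p$ gives $p$-Wasserstein perturbations of size $\rho$. For $p=\infty$ or $\rho=0$, we read it as $0$ when $|z|\le\rho$ and $\infty$ otherwise. The cost $\min\{(|z|/\rho)^p,1/\eta\}$ also lets the adversary spend its budget on a fraction $\eta$ of arbitrary outliers. Other costs restrict the directions of movement or count corrupted coordinates.

The *minimax radius* of a class of densities is the infimum of those $r$ for which some estimator has error at most $r$ with probability at least $1-\delta$, for all densities in the class and all $c$-perturbations.

We use one fact about DRO (Gao et al., 2022, Lemma EC.2). Let $F$ be upper semicontinuous, and let $\mathcal B^\infty_\varepsilon$ be the ∞-Wasserstein ball of radius $\varepsilon$, for a ground metric $\mathbf d$, around the empirical distribution of the $Y_i$. Then

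$$\sup_{\mathbb Q\in\mathcal B_\varepsilon^\infty}\mathbb E_{\mathbb Q}F=\frac1n\sum_{i=1}^n\sup\{F(y):\mathbf d(y,Y_i)\le\varepsilon\}. \tag{3}$$

## 3. Mode estimation as a sequence of robust optimization problems

We work with two robustified KDEs.

**Example 1 (Uniform kernel)** As Fonseca et al. (2024) observed, (3) turns the uniform kernel into a count over a larger ball. If $h$ is the sum of the bandwidth and $\varepsilon$, the normalized count is

$$\widehat F_h(x)=\frac{\#\{i:Y_i\in B_h(x)\}}{nv_dh^d}.$$

Their estimator maximizes $\widehat F_h$ over the observations, with $h\to0$ as $n\to\infty$. It does not withstand a fixed $\rho>0$. Indeed, take any $y$ in the support of $\mathbb P$ and move all points of $B_\rho(y)$ to $y$. Balls containing $y$ then hold a positive fraction of the data, and all other balls of radius $h$ hold a vanishing fraction.

**Example 2 (Triangular kernel)** Let $A$ be an invertible matrix. Take $\mathbf d(y,y')=|A^{-1}(y-y')|$, $\varepsilon=1/2$ and $F(y)=(1-2|A^{-1}(y-x)|)_+$. After normalization, (3) becomes

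$$\widehat\Pi_A(x)=\frac1{n|\det A|}\sum_{i=1}^n\psi\big(A^{-1}(Y_i-x)\big),\qquad \psi(u)=\kappa\min\{1,(2-2|u|)_+\},$$

where $\kappa$ is chosen so that $\int\psi=1$. The clean population version is $\Pi_A(x)=\int f(x+Au)\psi(u)\,du$.

Our estimator maximizes $\widehat\Pi_A$ repeatedly and learns $A$ along the way. Its inputs are $K\ge2$, $\tau\in(0,1/2]$ and an invertible starting matrix $A_0$. Put

$$\Lambda=2\sqrt d\,K^2,\qquad \gamma=\Lambda^{-2},\qquad t_k=2^{-k}\tau,\qquad x_0=0,\qquad E_0=\mathbb R^d.$$

For $k=0,1,\dots,\lceil\log_2n\rceil-1$, perform the following steps, breaking ties by a fixed rule.

1. Let $x_{k+1}$ maximize $\widehat\Pi_{\gamma A_k}$ over the grid $G_k=(x_k+\gamma A_k\mathbb Z^d)\cap E_k$.
2. If $x_{k+1}\notin E_0\cap\dots\cap E_k$, stop and return $x_k$.
3. Let $S_k$ be the set of $x\in G_k$ such that
$$\widehat\Pi_{\gamma A_k}(x)\ge(1-t_k/2)\,\widehat\Pi_{\gamma A_k}(x_{k+1})\quad\text{and}\quad |A_k^{-1}(x-x_{k+1})|\le2\Lambda. \tag{4}$$
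Let $A_{k+1}$ maximize $|\det|$ among the $d\times d$ matrices with columns in $S_k-x_{k+1}$.
4. If $A_{k+1}$ is singular, stop and return $x_{k+1}$. Otherwise set $E_{k+1}=x_{k+1}+\Lambda^2A_{k+1}B$.

If the loop ends without stopping, return the last point. We call the output $\hat x$.

Only $O(n)$ points of $G_0$ have a nonzero score, and all later grids and all sets $S_k$ have bounded size. Hence $\hat x$ takes $O(n\log n)$ operations for fixed $d$ and $K$. The constants, here and in Theorem 5, grow at least exponentially with $d$ and have not been optimized.

## 4. Optimal mode estimation

Suppose that $f$ attains its maximum $M$ at a unique point $x^*$. Other local maxima are allowed. For a relative depth $t>0$, let

$$L_t=\{x:f(x)\ge(1-t)M\},\qquad m_t=\mathbb P(L_t),\qquad D_t=\overline{\operatorname{conv}}(L_t-L_t).$$

**Assumption 4.1** *The density is $(K,\tau)$-regular, meaning that $m_\tau\ge1/K$ and that $L_{t/2}$ contains a translate of $K^{-1}D_t$ for every $t\in(0,\tau]$.*

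For $t\le\tau$, the definitions and the assumption give

$$L_t\subset x^*+D_t,\qquad D_t\subset\tfrac K2D_{t/2},\qquad m_t\le M\operatorname{vol}(D_t)\le2K^dm_t. \tag{5}$$

The last inequality holds because $f\ge M/2$ on a translate of $K^{-1}D_t$ inside $L_t$. Each $D_t$ therefore has positive finite volume, and so is the unit ball of a norm $\|\cdot\|_t$. These norms decrease as $t$ grows.

**Definition 2 (Critical depth)** *With the supremum taken over random vectors $Z$, let*

$$\omega_t=\sup\big\{\mathbb E\min(1,\|Z\|_t):\ m_t\,\mathbb E\,c(Z)\le1\big\}.$$

*The critical depth $t^*$ is the infimum of the $t\in(0,\tau]$ such that*

$$n\,m_t\,t^2\ge\ell\qquad\text{and}\qquad\omega_t\le t. \tag{6}$$

*If there is no such $t$, set $t^*=\tau$.*

The number $\omega_t$ is the average displacement, relative to the size of $L_t$, that the adversary obtains by spending the whole budget on $L_t$. Since $m_t$ is nondecreasing and $\omega_t$ is nonincreasing, (6) holds on $(t^*,\tau]$ and fails on $(0,t^*)$. Also $t^*\ge\min(\tau,n^{-1/2})>0$.

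### 4.1. Analysis of the iterated robustified estimator

We show that $A_kB$ follows the shape of $L_{t_k}$ until $t_k$ reaches the order of $t^*$. The adversary may control the later stages, but step 2 keeps the output in the last reliable window.

Say that $A$ *fits at depth $t$* if $\Lambda^{-1}D_t\subset AB\subset\Lambda D_t$. Call $(x,A)$ *$k$-proper* if $A$ fits at depth $t_k$ and, when $k\ge1$, $\|x-x^*\|_{t_k}\le2\Lambda^3$. The first lemma controls the sampling error and the perturbation together.

**Lemma 3** *Under Assumption 4.1, there is $C_1=C_1(d,K)\ge3$ with the following property. If $t\le\tau$ satisfies (6), then for any $c$-perturbation, with probability at least $1-\delta$,*

$$|\widehat\Pi_{\gamma A}(x)-\Pi_{\gamma A}(x)|\le Mt_k/16 \tag{7}$$

*for all $k$ with $t_k\ge C_1t$ and all $k$-proper pairs $(x,A)$.*

Say that stage $k$ is *on track* if $A_k$ fits at depth $t_k$ and, when $k\ge1$, $\|x_k-x^*\|_{t_k}\le K$. The second lemma is deterministic. It shows that the constants do not deteriorate from one stage to the next.

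**Lemma 4** *Under Assumption 4.1, suppose that stage $k$ is on track and that (7) holds for $A=A_k$ and all $x\in G_k$. Then $x_{k+1}$ and $A_{k+1}$, as defined in steps 1 and 3, put stage $k+1$ on track.*

These two lemmas lead to our main result.

**Theorem 5** *Let $f$ be $(K,\tau)$-regular and let $A_0$ fit at depth $\tau$. There is $C=C(d,K)$ such that, for every cost $c$, every $n$ and $\delta$ with $t^*\le\tau/C$, and every $c$-perturbation,*

$$\Pr\big(\hat x-x^*\in C\,D_{t^*}\big)\ge1-\delta.$$

In every norm, the error is thus at most a constant times the diameter of $L_{t^*}$.

### 4.2. A matching lower bound for every peak and every cost

We write $L_r(g)$, $D_r(g)$ and $m_r(g)$ for the objects attached to another density $g$.

**Theorem 6** *Let $f$ be $(K,\tau)$-regular. Fix any cost $c$, any $n$ and $\delta$, and any norm $\mathcal N$. There is a density $g$, with unique mode $y$, that has the following properties.*

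1. *$\Delta:=\mathcal N(y-x^*)/2\ge C^{-1}\max_{v\in D_{t^*}}\mathcal N(v)$.*
2. *$g$ is $(C,\tau/4)$-regular. For all $r\le\tau/4$ we have $C^{-1}D_r\subset D_r(g)\subset CD_r$ and $m_r(g)\asymp m_r$. The critical depth of $g$ is at most $Ct^*$.*
3. *Every estimator has $\mathcal N$-error at least $\Delta$ with probability greater than $\delta$, either on a $c$-perturbed sample from $f$ or on a clean sample from $g$.*

By property 2, $g$ has the same geometry as $f$ up to constants, and its own rate is no larger. So an estimator that is told $c$, $\delta$ and the pair $\{f,g\}$ improves on Theorem 5 by at most a constant factor.

The proof first extracts from $c$ a single economical displacement $z$. It then places a ceiling over $f$ that has a small peak at $y$, and pushes the mass above the ceiling along the direction $z$, as in a queue. No observation moves more than once.

### 4.3. Power-type and log-concave peaks

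Let $0<\beta_1\le\dots\le\beta_d$, $\sigma=\sum_j1/\beta_j$ and $H\ge1$. Let $\mathcal F(\beta,H)$ be the class of densities with $H^{-1}\le M\le H$ such that, for some unknown orthonormal basis $(e_j)$ and all $x$,

$$H^{-1}\min\{1,\varphi(x-x^*)\}\le1-\frac{f(x)}M\le H\varphi(x-x^*),\qquad \varphi(x)=\max_j|\langle x,e_j\rangle|^{\beta_j}.$$

**Corollary 7** *Take $A_0=I$, $\tau=1/(2H)$, and $K$ large enough in terms of $d$, $H$ and a lower bound on $\beta_1$. For $c(z)=\min\{(|z|/\rho)^p,1/\eta\}$ with $p\in[1,\infty]$ and $\rho,\eta\ge0$, set*

$$r=\Big[(\ell/n)^{\frac1{2+\sigma}}+\rho^{\frac1{1+1/\beta_1+\sigma/p}}+\eta^{\frac1{1+\sigma}}\Big]^{1/\beta_d}.$$

*There is $C=C(d,\beta,H,K)$ such that, if $r\le1/C$, then $|\hat x-x^*|\le Cr$ with probability at least $1-\delta$ for all $f\in\mathcal F(\beta,H)$ and all $c$-perturbations. If in addition $H\ge H_0(d,\beta)$, the minimax radius of $\mathcal F(\beta,H)$ is at least $r/C$.*

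Suppose that (1) holds on an upper level set containing $B_{r_0}(x^*)$. Outside that set, $\check Cr_0^2\le M-f(x)\le M|x-x^*|^2/r_0^2$. Hence $f\in\mathcal F((2,\dots,2),H)$ with $H=H(d,M,\check C,\hat C,r_0)$, and taking $\eta=0$ gives (2).

Anisotropy makes a peak more fragile. For $d=2$ and $p=\infty$, the perturbation term is $\rho^{1/2}$ when $\beta=(1,1)$ and $\rho^{1/3}$ when $\beta=(2,2)$, but it is $\rho^{1/4}$ when $\beta=(1,2)$.

Some prior bound such as $H$ is needed when $\rho$ is unknown. To see this, take any $y$ in the support of a bounded density and rearrange the mass of $B_{\rho/2}(y)$ into a very narrow parabolic bump at $y$. This is an ∞-Wasserstein perturbation of size $\rho$, and the new density lies in $\mathcal F((2,\dots,2),H)$ for some $H$. An estimator that is consistent for all $H$ therefore converges to $y$, however small $\rho$ is. Under log-concavity no prior bound is needed.

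**Corollary 8** *There is $K_d$ such that every log-concave density with a unique mode is $(K_d,1/2)$-regular. For these densities, Theorem 5 holds with $K=K_d$, $\tau=1/2$, and $A_0B$ equal to a translate of a minimum volume ellipsoid containing at least $3n/4$ observations. The estimator and all constants then depend on $d$ alone.*

This starting ellipsoid is that of Rousseeuw (1985). The alternative $g$ in Theorem 6 need not be log-concave, so we do not claim optimality within the log-concave class.

### 4.4. The exact constant for ∞-Wasserstein perturbations

Fix $0<\check C<\hat C$ and $M,r_0>0$ with $\hat Cr_0^2<M$ and $v_dr_0^dM<1$. Let $\mathcal G$ be the class of densities that have $f(x^*)\le M$, satisfy (1) on $B_{r_0}(x^*)$, and obey $f\le f(x^*)-\check Cr_0^2$ outside that ball. The adversary may move each point by at most $\rho$. Here the estimator is allowed to use $\rho$ and the parameters of $\mathcal G$.

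**Theorem 9** *Fix $\delta$, and let $\rho=\rho_n\to0$ with $\rho\,(n/\log n)^{3/(d+4)}\to\infty$. The minimax radius of $\mathcal G$ in the maximum norm is $(1+o(1))\,\Gamma\rho^{1/3}$, where*

$$\Gamma=\frac12\sqrt{\frac{3d}{(d+2)\hat C\check C}}\;(\hat C-\check C)^{2/3}\big((d+2)M\big)^{1/3}.$$

*It is attained by an estimator that uses the data only through $\widehat F_h$, with*

$$h=\Big(\frac{(d+2)M\rho}{\hat C-\check C}\Big)^{1/3}.$$

*In the Euclidean norm, the constant lies between $\Gamma$ and $\sqrt{2d/(d+1)}\,\Gamma$.*

The ball counts of Example 1 thus lose nothing asymptotically, provided that their radius is of order $\rho^{1/3}$, which is much larger than the perturbation itself. The optimal estimator is the center of the set of modes compatible with these counts.

## Appendix A. Auxiliary lemmas and proofs

We use the following standard inequality, which follows from chaining and the bounded differences inequality (Devroye and Lugosi, 2001, Chapters 2–4).

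**Lemma 10** *Let $\xi_1,\dots,\xi_N$ be i.i.d. with any law $\mathbb Q$ on $\mathbb R^d$, and let $v\ge1$. With probability at least $1-e^{-v}$, every ellipsoid $E$ satisfies $|\sum_i\mathbf 1_E(\xi_i)-N\mathbb Q(E)|\le C(d)\sqrt{Nv}$.*

**Proof of Lemma 3**

*Step 1: the displacements.* Put $u_i=\min(1,\|Y_i-X_i\|_t)$. We show that, with probability at least $1-\delta/2$,

$$\sum_{i=1}^nu_i\mathbf 1\{u_i>t\}\le3nm_tt. \tag{8}$$

Let $Z$ satisfy $\mathbb Ec(Z)\le1$. Put $U=\min(1,\|Z\|_t)$ and suppose that $q=\Pr(U>t)>0$. Let $Z'$ follow the law of $Z$ given $U>t$ with probability $\pi=\min(1,q/m_t)$, and let $Z'=0$ otherwise. Then $m_t\mathbb Ec(Z')\le m_t\pi/q\le1$, so

$$\pi\,\mathbb E[U\mid U>t]\le\omega_t\le t.$$

The conditional expectation exceeds $t$. Hence $\pi<1$, so $\pi=q/m_t$ and $\mathbb E[U\mathbf 1\{U>t\}]\le m_tt$. This last bound is trivial if $q=0$.

In the joint model, we get (8) by taking $Z$ uniform on the $n$ displacements. In the independent model, the summands $V_i$ of (8) are i.i.d. in $[0,1]$ with mean at most $m_tt$, so $\mathbb Ee^{V_i}\le e^{2m_tt}$. By Markov's inequality, $\sum V_i\le2nm_tt+\log(2/\delta)$ with probability at least $1-\delta/2$. Finally, $\log(2/\delta)\le2\ell\le2nm_tt^2\le nm_tt$.

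*Step 2: the clean sample.* Let $R_0=\mathbb R^d$ and $R_k=x^*+3\Lambda^3D_{t_k}$ for $k\ge1$. By (5) and $m_\tau\ge1/K$, we have $\mathbb P(R_k)\le Cm_{t_k}$. Let $N_k$ count the $X_i$ in $R_k$.

Fix $k$ with $t_k\ge3t$ and put $v=\ell t_k/t$. By (6), $v\le nm_{t_k}tt_k\le nm_{t_k}$. Bernstein's inequality gives $|N_k-n\mathbb P(R_k)|\le C\sqrt{nm_{t_k}v}$ with probability at least $1-2e^{-v}$. Now condition on which points lie in $R_k$ and apply Lemma 10 to $\mathbb P(\cdot\mid R_k)$. With probability at least $1-3e^{-v}$,

$$N_k\le Cnm_{t_k},\qquad \sup_{E\subset R_k}|\mathbb P_n(E)-\mathbb P(E)|\le Cm_{t_k}\sqrt{tt_k}, \tag{9}$$

where $E$ ranges over ellipsoids. The failure probabilities add up to at most $3\sum_{j\ge0}\delta^{3\cdot2^j}\le\delta/2$. We work on the event where (8) holds and (9) holds for all these $k$.

*Step 3: the kernel estimate.* Let $(x,A)$ be $k$-proper. Then $x+\gamma AB+D_{t_k}\subset R_k$, and (5) gives

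$$|\det(\gamma A)|\ge m_{t_k}/(CM).$$

Since $\psi(u)=2\kappa\int_{1/2}^1\mathbf 1\{|u|\le r\}\,dr$, (9) shows that the estimate computed from the $X_i$ is within $CM\sqrt{tt_k}$ of $\Pi_{\gamma A}(x)$.

Now replace $X_i$ by $Y_i$. The function $\psi$ is $2\kappa$-Lipschitz with values in $[0,\kappa]$, and $|(\gamma A)^{-1}z|\le\Lambda^3\|z\|_{t_k}\le\Lambda^3\|z\|_t$. So the $i$th kernel value changes by at most $2\kappa\Lambda^3u_i$. It does not change if $X_i\notin R_k$ and $u_i\le t$, because then neither point lies in $x+\gamma AB$. By (8) and (9), the estimate changes by at most

$$\frac{2\kappa\Lambda^3\,(tN_k+3nm_tt)}{n|\det(\gamma A)|}\le CMt.$$

The total error is at most $CM\sqrt{tt_k}$. This is at most $Mt_k/16$ when $t_k\ge C_1t$ and $C_1$ is large enough. ■

**Proof of Lemma 4** Write $t=t_k$, $\widehat\Pi=\widehat\Pi_{\gamma A_k}$ and $\Pi=\Pi_{\gamma A_k}$. Since $A_k$ fits, $\gamma A_kB\subset\Lambda^{-1}D_t$. Hence every point of $\mathbb R^d$ is within $\sqrt d/(2\Lambda)=1/(4K^2)$ of the lattice $x_k+\gamma A_k\mathbb Z^d$ in the norm $\|\cdot\|_t$.

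By Assumption 4.1 at depth $t/2$ and (5), there is $y$ with $y+2K^{-2}D_t\subset L_{t/4}$. Call a lattice point *inner* if it lies in $y+K^{-2}D_t$. Inner points exist.

Every inner point $x$ belongs to $G_k$. This is clear for $k=0$. For $k\ge1$ we have $\|x-x_k\|_t\le1+K\le\Lambda$, so $x\in E_k$. Moreover $x+\gamma A_kB\subset L_{t/4}$, so (7) gives $\widehat\Pi(x)\ge(1-5t/16)M$. Therefore

$$(1-5t/16)M\le\widehat\Pi(x_{k+1})\le(1+t/16)M.$$

Since $(1-t/2)(1+t/16)\le1-5t/16$, all inner points satisfy the first condition in (4).

Conversely, if $x\in G_k$ satisfies that condition, then

$$\Pi(x)\ge\big[(1-t/2)(1-5t/16)-t/16\big]M>(1-t)M.$$

Thus $x+\gamma A_kB$ meets $L_t$, and $x\in L_t+\Lambda^{-1}D_t$. This applies to $x_{k+1}$ as well, so

$$\|x-x_{k+1}\|_t\le2,\qquad\|x_{k+1}-x^*\|_t\le2.$$

The first bound implies the second condition in (4), so $S_k$ contains all inner points. The second bound and (5) give $\|x_{k+1}-x^*\|_{t/2}\le K$.

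It remains to show that $A_{k+1}$ fits. Let $W=\operatorname{conv}\{\pm(x-x_{k+1}):x\in S_k\}$, so that $W\subset2D_t$. For $v\in D_t$, round $y\pm\frac3{4K^2}v$ to lattice points $x^\pm$ as above. Both are inner, and $(x^+-x^-)/2\in W$. Hence

$$\tfrac3{4K^2}D_t\subset W+\tfrac1{4K^2}D_t.$$

Subtracting support functions gives $\frac1{2K^2}D_t\subset W$. In particular, $A_{k+1}$ is invertible.

By Cramer's rule and the maximality of $|\det A_{k+1}|$, we have $W\subset A_{k+1}[-1,1]^d\subset\sqrt d\,A_{k+1}B$. The columns of $A_{k+1}$ lie in the symmetric convex set $W$, so $A_{k+1}B\subset\sqrt d\,W$. Altogether,

$$\Lambda^{-1}D_{t/2}\subset\Lambda^{-1}D_t\subset A_{k+1}B\subset2\sqrt d\,D_t\subset\Lambda D_{t/2}.\qquad■$$

**Proof of Theorem 5** Assume $t^*\le\tau/(2C_1)$. Then $t=2t^*$ satisfies (6), and we work on the event of Lemma 3. Let $k\ge1$ be the first index with $t_k<C_1t$. Since $2^{-k}\ge t_{k-1}\ge t\ge n^{-1/2}$, we have $k\le\log_2n$.

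If a stage $j\ge1$ is on track, then

$$E_j\subset x^*+(K+\Lambda^3)D_{t_j}. \tag{10}$$

So at any stage $j\ge0$ that is on track, the pairs $(x,A_j)$ with $x\in G_j$ are $j$-proper. Stage $0$ is on track by hypothesis, and Lemmas 3 and 4 show inductively that stages $1,\dots,k$ are on track.

The procedure does not stop before $E_k$ is defined. Indeed, the matrices are invertible, and for $1\le j\le i\le k$ we have $\|x_i-x_j\|_{t_j}\le2K\le\Lambda$, which gives $x_i\in E_j$.

The output is therefore either $x_k$ or a later point that passed the test in step 2. In both cases $\hat x\in E_k$. Since $t_k<2C_1t^*$, a bounded number of applications of (5) gives $D_{t_k}\subset CD_{t^*}$. The result follows from (10). ■

The event used in this proof does not depend on $A_0$. So $A_0$ may depend on the data, provided that it fits on that event.

**Proof of Theorem 6** Set

$$t=t^*/2,\qquad s=\frac t{64(3K)^d},\qquad\theta=\frac1{2K}.$$

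At least one of the conditions in (6) fails at $t$.

*Step 1: the ceiling.* By Assumption 4.1, $L_s\supset y_0+2\theta D_s$ for some $y_0$. Let $v$ maximize $\mathcal N$ over $D_s$. One of the two points $y=y_0\pm\theta v$ satisfies $\mathcal N(y-x^*)\ge\theta\mathcal N(v)$, and we fix it. Then $y+\theta D_s\subset L_s$. Property 1 follows because $D_{t^*}\subset CD_s$ by (5). Define

$$b(x)=(1-s)\max\Big\{f\Big(x^*+\frac{x-y}\theta\Big),\,(1-s)M\Big\},\qquad\lambda=(1-s)^2M.$$

We have $b\ge\lambda\ge(1-2s)M$. If $b(x)>\lambda$, then $x\in y+\theta D_s\subset L_s$, and so $b(x)\le(1-s)M\le f(x)$.

*Step 2: densities under the ceiling.* Suppose that a function $g_0$ satisfies

$$\min(f,b)\le g_0\le b,\qquad g_0\le f+2sM\ \text{ outside }x^*+4D_{4s},\qquad\tfrac12\le\textstyle\int g_0\le1. \tag{11}$$

We show that $g=g_0/\int g_0$ has property 2. Wherever $b>\lambda$ we have $g_0=b$, and elsewhere $g_0\le\lambda$. So $y$ is the unique mode, $g_0(y)=(1-s)M$, and

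$$L_r(g)=y+\theta(L_r-x^*)\qquad\text{for }r<s. \tag{12}$$

Now let $s\le r\le\tau/4$. On $L_r$, both $f$ and $b$ are at least $(1-r)(1-s)M$. Conversely, a point of $L_r(g)$ outside $x^*+4D_{4s}$ has $f\ge[(1-r)(1-s)-2s]M\ge(1-4r)M$. Hence

$$L_r\subset L_r(g)\subset x^*+4D_{4r}\subset x^*+K^2D_r\qquad\text{for }s\le r\le\tau/4. \tag{13}$$

For every $r\le\tau/4$, (12) and (13) give $\theta D_r\subset D_r(g)\subset2K^2D_r$. They also show that $L_{r/2}(g)$ contains a translate of $\theta K^{-1}D_r$. Since $g(y)\asymp M$, we get $m_r(g)\asymp M\operatorname{vol}(D_r)\asymp m_r$. In particular $m_{\tau/4}(g)\ge1/C$ by (5), and $g$ is $(C,\tau/4)$-regular.

Finally, suppose that $Z$ is feasible in the definition of $\omega_r$ for $g$. The vector that equals $Z$ with probability $1/C$, and $0$ otherwise, is then feasible for $f$. So $\omega_r(g)\le C\omega_r$. By monotonicity, if (6) holds for $f$ at $r$, it holds for $g$ at $Cr$ whenever $Cr\le\tau/4$. This bounds the critical depth of $g$ by $Ct^*$.

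It remains to choose $g_0$ so that property 3 holds. An estimator with error less than $\Delta$ identifies which of $f$ and $g$ generated the data. So it suffices to show that every test errs with probability greater than $\delta$ under one of the two hypotheses.

*Step 3: the case $nm_tt^2<\ell$.* Take $g_0=\min(f,b)=f(1-e)$. Here $0\le e\le1-\lambda/M\le2s$, and $e$ vanishes outside $L_{2s}\subset L_t$. Thus (11) holds, and

$$\mathrm{KL}(g\,\|\,f)\le\chi^2(g\,\|\,f)=\frac{\operatorname{Var}_{\mathbb P}(e)}{(1-\mathbb E_{\mathbb P}e)^2}\le16s^2m_t\le\frac\ell{4n}.$$

We leave both samples unperturbed. The larger error probability of any test is at least $\frac14\exp(-n\,\mathrm{KL})$ (Tsybakov, 2009, Theorem 2.2). This is at least $\delta^{1/4}/4$, which exceeds $\delta$ because $\delta\le1/8$.

*Step 4: the case $\omega_t>t$.* There is $Z$ with $m_t\mathbb Ec(Z)\le1$ and $\mathbb EU>t$, where $U=\min(1,\|Z\|_t)$. Then $\mathbb E[U\mathbf 1\{U\ge t/2\}]>t/2$. Consequently there is a vector $z$ with

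$$u:=\min(1,\|z\|_t)\ge t/2,\qquad c(z)\le\frac{2u}{tm_t}, \tag{14}$$

since otherwise $\mathbb Ec(Z)>1/m_t$. With the empty sum equal to zero, define

$$w(x)=\sup_{j\ge0}\sum_{i=0}^{j-1}(f-b)(x-iz).$$

This function satisfies Lindley's recursion

$$w(x)=\big(f(x)+w(x-z)-b(x)\big)_+. \tag{15}$$

Let $J=\lfloor1/\|z\|_{4s}\rfloor+1$. Since $\|z\|_{4s}\ge\|z\|_t\ge u$, we have $J\le2/u$. Any progression $\{x-iz\}$ has at most $J$ points in $L_{4s}$. Moreover $f-b\le2sM$ on $L_{4s}$, and $f-b\le-2sM$ outside it. Hence

$$w\le2sMJ\le4sM/u\le8sM/t\le\lambda. \tag{16}$$

A positive sum must have more terms inside $L_{4s}$ than outside, so it has at most $2J-1$ terms. Thus $w(x)>0$ implies that $x-iz\in L_{4s}$ for some $0\le i\le2J-2$, and then $x\in x^*+3D_{4s}$. By (5), (14) and (16),

$$c(z)\int w\le\frac{2u}{tm_t}\cdot\frac{4sM}u\cdot3^d\operatorname{vol}(D_t)\le\frac{16(3K)^ds}t=\frac14. \tag{17}$$

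Since $w(x-z)\le\lambda\le b(x)$, (15) gives $w\le f$. We may therefore move each $X_i$ independently to $X_i+z$ with probability $w(X_i)/f(X_i)$. By (15), the resulting points have density

$$g(x)=f(x)-w(x)+w(x-z)=\min\{b(x),\,f(x)+w(x-z)\}.$$

The function $g_0=g$ satisfies the first and third conditions in (11). For the second, note that if $\|z\|_{4s}\le1$ then $g=f$ outside $x^*+4D_{4s}$. Otherwise $J=1$, and $w\le2sM$ everywhere.

By (17), this move is a $c$-perturbation in the independent model, and the two hypotheses give the same law to the data. In the joint model, cancel all moves if their average cost exceeds $1$. By (17) and Markov's inequality, this happens with probability at most $1/4$. In either model the two laws are within total variation distance $1/4$. Hence any test has an error probability of at least $3/8>\delta$. ■

**Proof of Corollary 7** Constants in this proof may also depend on $\beta$ and $H$. Let $Q_t=\{\varphi\le t\}$, a box with half-sides $t^{1/\beta_j}$. For $t\le\tau$,

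$$Q_{t/H}\subset L_t-x^*\subset Q_{Ht}.$$

If $K\ge2(2H^2)^{1/\beta_1}$, then $K^{-1}D_t\subset Q_{t/(2H)}\subset L_{t/2}-x^*$. Also $K^{-1}B\subset D_\tau\subset2\sqrt d\,B$, so $I$ fits at depth $\tau$. Finally, $m_\tau\ge(2H)^{-1}(2H^2)^{-d/\beta_1}$. So Assumption 4.1 holds for $K$ large enough.

We have $m_t\asymp t^\sigma$. The inradius $\iota_t$ of $D_t$ is of order $t^{1/\beta_1}$, and its circumradius is of order $t^{1/\beta_d}$. We claim that

$$\omega_t\asymp\min\Big\{1,\ \frac\rho{\iota_t\,m_t^{1/p}}+\frac\eta{m_t}\Big\}.$$

For the upper bound, let $Z$ be feasible. The event $c(Z)=1/\eta$ has probability at most $\eta/m_t$. On its complement, use $\|Z\|_t\le|Z|/\iota_t$ and Jensen's inequality. For the lower bound, consider two choices of $Z$. The first is a fixed vector of length $\rho m_t^{-1/p}$ in a direction where $\|z\|_t=|z|/\iota_t$. The second lies outside $D_t$ with probability $\min(1,\eta/m_t)$ and is zero otherwise.

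Solving (6) now gives $t^*\asymp\min(1,r^{\beta_d})$, and Theorem 5 gives the upper bound.

For the lower bound, apply Theorem 6 to $f\propto(1-\varphi)_+$, with $K$ and $\tau$ now depending only on $d$ and $\beta$. Here $x^*=0$, $L_t=Q_t$ and $D_t=2Q_t$. The inclusion $y+\theta D_s\subset L_s$ gives $y\in(1-2\theta)Q_s$. Together with (12) and (13), this yields

$$y+\theta Q_t\subset L_t(g)\subset y+3K^2Q_t\qquad\text{for all }t\le\tau/4.$$

Hence $1-g(x)/g(y)\asymp\min\{1,\varphi(x-y)\}$ and $g(y)\asymp1$. So both $f$ and $g$ belong to $\mathcal F(\beta,H_0)$ for some $H_0(d,\beta)$. ■

**Proof of Corollary 8** The sets $L_t$ are convex. For $t\le1/2$ we have $(1-t)^{1/3}\ge1-t/2$, so log-concavity gives $x^*+(L_t-x^*)/3\subset L_{t/2}$. A convex body $L$ with centroid $0$ satisfies $-L\subset dL$. Thus $L_t$ contains a translate of $D_t/(d+2)$, and $L_{t/2}$ contains a translate of $D_t/(3d+6)$.

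Let $\tau=1/2$. Log-concavity gives $f\le2^{-i}M$ outside $x^*+i(L_\tau-x^*)$. Since $M\operatorname{vol}(L_\tau)\le2m_\tau$,

$$1-\mathbb P(x^*+jD_\tau)\le2m_\tau\sum_{i\ge j}2^{-i}(i+1)^d. \tag{18}$$

Taking $j=0$ bounds $m_\tau$ from below. This proves regularity with a constant that depends only on $d$.

We now check that $A_0$ fits on the event where (8) and (9) hold, provided that $t=2t^*$ is small in terms of $d$. The claim is affine invariant, so by John's theorem we may assume that $x^*=0$ and $B\subset D_\tau\subset\sqrt d\,B$. By (5) and (18), $M\le C(d)$ and $\mathbb P(B_R(0))\ge0.99$ for some $R=R(d)$.

By (8), all but $3n\sqrt t$ points move by at most $\sqrt{dt}$. By (9) with $k=0$, $|\mathbb P_n-\mathbb P|\le C\sqrt t$ on ellipsoids. The same bound holds on open slabs, which are increasing unions of ellipsoids. For small $t$ this has two consequences.

* The ball $B_{R+1}(0)$ contains at least $3n/4$ observations.
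* If an open slab of width $w$ contains at least $3n/4$ observations, then the concentric slab of width $w+2\sqrt{dt}$ has probability at least $0.7$. Hence $0.69\le M(2R)^{d-1}(w+2\sqrt{dt})$, and $w\ge1/C(d)$.

The minimum volume ellipsoid therefore has volume at most $C(d)$, and all its semi-axes are at least $1/C(d)$. So its semi-axes are also at most $C(d)$. These bounds do not change when $K_d$ is increased, and $A_0$ fits once $K_d$ is large enough. ■

**Proof of Theorem 9** Put $a=\hat C-\check C$ and $\mu=d/(d+2)$. The mean of $|u|^2$ over $B_h(0)$ is $\mu h^2$. The definitions of $h$ and $\Gamma$ give

$$dM\rho/h=\mu ah^2,\qquad 2\Gamma\rho^{1/3}=ah\sqrt{3\mu/(\hat C\check C)}.$$

For any $y_1,y_2$ and $\xi=(\hat Cy_1-\check Cy_2)/a$, we have the identity

$$\check C|x-y_2|^2-\hat C|x-y_1|^2=\frac{\hat C\check C}a|y_1-y_2|^2-a|x-\xi|^2. \tag{19}$$

*Upper bound.* Let $F_g(x)$ be the mean of $g$ over $B_h(x)$. The number of $Y_i$ in $B_h(x)$ lies between the numbers of $X_i$ in $B_{h-\rho}(x)$ and in $B_{h+\rho}(x)$. By the relative Vapnik–Chervonenkis inequality (Bousquet et al., 2004), with probability at least $1-\delta$ every ball $E$ satisfies

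$$|\mathbb P_n(E)-\mathbb P(E)|\le C(d,\delta)\Big(\sqrt{\mathbb P(E)\log(n)/n}+\log(n)/n\Big).$$

Our assumption on $\rho$ means that $\log n/(nh^d)=o(h^4)$. On this event, therefore, $\sup_x|\widehat F_h-F_f|<\eta_n$ for a deterministic sequence

$$\eta_n=M\big((1+\rho/h)^d-1\big)+o(h^2)=(1+o(1))\mu ah^2$$

that does not depend on $f\in\mathcal G$.

The functions $F_g$ are continuous and vanish at infinity. We can thus fix a countable subfamily of $\mathcal G$ whose pairs (mode, $F_g$) are dense among all such pairs, using the uniform norm for $F_g$. Let $T$ be the closure of the set of modes of those members with $\sup_x|\widehat F_h-F_g|<\eta_n$. On the event above, $x^*\in T$.

Take two such members $g_1,g_2$, with modes $y_1,y_2$ and $g_1(y_1)\ge g_2(y_2)$. Then $F_{g_1}-F_{g_2}\le2\eta_n$ everywhere. Evaluating at $y_1$ gives

$$\check C\min\{(|y_1-y_2|-h)_+,\,r_0\}^2\le\hat Ch^2+2\eta_n,$$

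so $|y_1-y_2|=O(h)$. For large $n$, the ball $B_h(\xi)$ is then contained in both $B_{r_0}(y_1)$ and $B_{r_0}(y_2)$. Averaging (19) over it gives

$$\frac{\hat C\check C}a|y_1-y_2|^2-\mu ah^2\le F_{g_1}(\xi)-F_{g_2}(\xi)\le2\eta_n.$$

Hence $\operatorname{diam}T\le(2+o(1))\Gamma\rho^{1/3}$. Return the center of the smallest axis-parallel box containing $T$, or $0$ if $T$ is empty. Its error in the maximum norm is at most $\frac12\operatorname{diam}T$. For the Euclidean norm, return the center of the smallest ball containing $T$. By Jung's theorem, its radius is at most $\sqrt{d/(2d+2)}\operatorname{diam}T$.

*Lower bound.* Fix $\zeta\in(0,1)$ and put $h'=\zeta h$ and $D=2\zeta\Gamma\rho^{1/3}$. Let $e$ be the first coordinate vector, and let $\bar x$ be the reflection of $x$ in $e^\perp$. Take $y_1=De/2=-y_2$. The right side of (19) becomes

$$l(x)=a\big(3\mu h'^2-|x-\xi|^2\big).$$

Define

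$$U(x)=M-\check C\max_{i=1,2}|x-y_i|^2,\qquad\Omega=\{x:\langle x,e\rangle>0,\ |x-\xi|<\sqrt3\,h'\}.$$

On $B_{r_0+D}(0)$, set $f_1=U+l\mathbf 1_\Omega$. For large $n$ this function is positive and has mass less than $1$. Spread the remaining mass uniformly over a centered annulus outside that ball, at a height below $M-\hat Cr_0^2$. Let $f_2(x)=f_1(\bar x)$.

We check that $f_1\in\mathcal G$ with mode $y_1$. There are three regions inside $B_{r_0+D}(0)$.

* On $\Omega$, $f_1=M-\hat C|x-y_1|^2$. Also $y_1\in\Omega$, because $l(y_1)=\check CD^2>0$ and $\mu<1$.
* Where $\langle x,e\rangle\le0$, $f_1=M-\check C|x-y_1|^2$.
* Elsewhere $l\le0$, so $M-\hat C|x-y_1|^2=U+l\le U=f_1\le M-\check C|x-y_1|^2$.

By symmetry, $f_2\in\mathcal G$ with mode $y_2$.

For $\langle x,e\rangle>0$, define

$$V(x)=\frac a{d+2}\,(x-\xi)\big(3h'^2-|x-\xi|^2\big)_+,$$

and set $V(x)=-\overline{V(\bar x)}$ on the opposite half-space. On the first half-space, $\operatorname{div}V=l\mathbf 1_\Omega$. The normal component of $V$ is continuous across $e^\perp$, so $\operatorname{div}V=f_1-f_2$ in the sense of distributions. Since $r(3h'^2-r^2)\le2h'^3$ for $r\ge0$,

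$$|V|\le\frac{2ah'^3}{d+2}=2\zeta^3M\rho.$$

The densities $p_s=(1-s)f_1+sf_2$, $0\le s\le1$, thus solve the continuity equation with velocity $V/p_s$. On the support of $V$ we have $p_s\ge M-O(h^2)$, so the speed is at most $2\rho$ for large $n$.

By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), a weakly continuous solution of the continuity equation with bounded velocity is the family of time marginals of a random integral curve. So there is a random $2\rho$-Lipschitz curve $(Z_s)$ with $Z_s\sim p_s$. Its midpoint $Z_{1/2}$ is within $\rho$ of both $Z_0\sim f_1$ and $Z_1\sim f_2$.

Independent copies of $Z_{1/2}$ are therefore a valid perturbation of a sample from either density, in both models. The first coordinates of the two modes differ by $D$, and $\delta<1/2$. So the minimax radius in either norm is at least $D/2=\zeta\Gamma\rho^{1/3}$ for large $n$. Letting $\zeta\uparrow1$ completes the proof. ■
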